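\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\KD}{KD45(\mathbf{G})}
\newcommand{\KF}{K45(\mathbf{G})}
\newcommand{\Lm}{\mathcal{L}_{\Box\Diamond}}
\newcommand{\PG}{\Pi\mathcal{G}}

\begin{document}

\title{Possibilistic completeness of the G\"odel modal logic $KD45$: a short proof by interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Possibilistic completeness by interpolation}
\institute{}
\maketitle

\begin{abstract}
We give a short proof that the G\"odel modal logic $\KD$ is complete, for local consequence from finite theories, with respect to models $\langle W,\pi,e\rangle$ in which $\pi$ is a normalized possibility distribution. The worlds of our countermodel are not required to satisfy the modal axioms as propositional valuations. As a result, one propositional interpolation lemma, which we prove directly, handles both modalities. The only external results used for completeness are the standard completeness and deduction theorems of propositional G\"odel logic. The same proof covers $\KF$ and distributions that need not be normalized.
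\end{abstract}

\section{Introduction}

{\em Possibilistic logic} \cite{DLP} describes the beliefs of an agent by a function $\pi:W\to[0,1]$, with $\sup_w\pi(w)=1$, that grades the plausibility of worlds. If propositions take truth values in $[0,1]$ according to G\"odel logic, such a function assigns to each proposition the degrees of possibility and necessity
\[
\Pi(\varphi)=\sup_{w\in W}\min(\pi(w),w(\varphi)),\qquad
N(\varphi)=\inf_{w\in W}\bigl(\pi(w)\Rightarrow w(\varphi)\bigr).
\]
Here $x\Rightarrow y$ is $1$ when $x\le y$, and is $y$ when $x>y$. Reading $\Pi$ and $N$ as $\Diamond$ and $\Box$ gives a semantics for a bi-modal language.

Logics of necessity measures over G\"odel logic were studied by Dellunde, Godo and Marchioni \cite{DGM}. Bou, Esteva, Godo and Rodr\'iguez \cite{BEGR} stated that, for finite theories, the semantics above is axiomatized by $\KD$, the $KD45$ extension of the bi-modal G\"odel logic of Caicedo and Rodr\'iguez \cite{CR}. Rodr\'iguez, Tuyt, Esteva and Godo \cite{RTEG} later reported flaws in that proof and gave a corrected one, which also treats $\KF$. Theirs is the closest earlier work.

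In \cite{BEGR} and \cite{RTEG}, a world of the canonical model is a valuation that satisfies all modal theorems and takes prescribed values on finitely many modal formulas. Meeting both demands is laborious. One glues two valuations together by means of two rescalings, and then checks that the result still satisfies the axioms \cite[Lemma~4.1]{RTEG}. After that, witnesses for $\Box$ and for $\Diamond$ have yet to be constructed. The relational completeness proof in \cite{CR} also builds these witnesses separately, each with its own auxiliary theory and rescaling.

We drop the first demand. Starting from one valuation $v$ that satisfies the modal theorems, we freeze its values on modal formulas and let the propositional variables vary freely. The possibility distribution is the truth function of a single formula $\sigma$ such that $\Box\sigma$ is provable. The necessity degree of $\theta$ is then the infimum of $\sigma\to\theta$ over all values of the variables. By interpolation, this infimum is the value of a propositional combination $\beta$ of modal formulas that implies $\sigma\to\theta$. The axioms give $\beta\to\Box\beta$ and $\Box\beta\to\Box\theta$, and this is the difficult half of the truth-lemma. The same interpolation lemma settles $\Diamond$. No valuations are glued, no axioms are rechecked, and no auxiliary theory has to be shown consistent.

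The ingredients have precedents. The expression for the distribution is that of \cite{BEGR}, adapted there from \cite{CR}. Coding an order by formulas and then rescaling truth values is also a device of \cite{CR}. The formula $\sigma$ is a finite version of the {\em focal element} of Busaniche, Cordero and Rodr\'iguez, and our modal calculations have algebraic counterparts in their paper \cite[Lemma~1, Theorems~1 and~7]{BCR}. The interpolation lemma is a pointwise form of the elimination of propositional quantifiers in G\"odel logic, due to Baaz and Veith \cite{BV}; we prove from scratch the form we need. Superamalgamation and interpolation have been used to obtain completeness of $S5$-like logics in \cite{BH,CMT}. Our contribution is the reduction of possibilistic completeness to this propositional lemma, and the short proof that results.

Section~2 fixes the relational semantics and the calculus. Section~3 derives the two modal facts we need. Section~4 builds the model and proves completeness, and Section~5 concludes. The appendix contains only the routine check of soundness.

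\section{G\"odel Kripke frames}

The formulas of $\Lm$ are generated from a countable set $Var$ of variables by $\wedge,\vee,\to,\bot,\Box$ and $\Diamond$. We abbreviate $\varphi\to\bot$ by $\neg\varphi$, and $\neg\bot$ by $\top$.

\begin{definition}
A {\em G\"odel Kripke model} $\langle W,R,e\rangle$ consists of a non-empty set $W$ and maps $R:W\times W\to[0,1]$ and $e:W\times Var\to[0,1]$. At each world, $\wedge,\vee,\to,\bot$ are interpreted by $\min,\max,\Rightarrow,0$, and
\begin{align*}
e(w,\Box\varphi)&=\inf_{w'\in W}\bigl(R(w,w')\Rightarrow e(w',\varphi)\bigr),\\
e(w,\Diamond\varphi)&=\sup_{w'\in W}\min\bigl(R(w,w'),e(w',\varphi)\bigr).
\end{align*}
\end{definition}

Consequence is local. For a class $\mathcal N$ of models, $T\models_{\mathcal N}\varphi$ means that $\varphi$ has value $1$ at each world of a model in $\mathcal N$ where all members of $T$ have value $1$. We write $\mathcal{KD}45(G)$ for the class of serial, transitive and euclidean models, that is, those in which for all $w,w',w''$
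\begin{gather*}
\sup_{x\in W}R(w,x)=1,\qquad \min(R(w,w'),R(w',w''))\le R(w,w''),\\
\min(R(w,w'),R(w,w''))\le R(w',w'').
\end{gather*}

Propositional G\"odel logic $G$ is intuitionistic logic with the additional scheme $(\varphi\to\psi)\vee(\psi\to\varphi)$. The logic $K(\mathbf G)$ extends it by
\[
\begin{array}{ll}
(K_\Box)&\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)\\
(K_\Diamond)&\Diamond(\varphi\vee\psi)\to(\Diamond\varphi\vee\Diamond\psi)\\
(F_\Diamond)&\neg\Diamond\bot\\
(P)&\Box(\varphi\to\psi)\to(\Diamond\varphi\to\Diamond\psi)\\
(FS2)\quad&(\Diamond\varphi\to\Box\psi)\to\Box(\varphi\to\psi)\\
(Nec)&\mbox{from a theorem $\varphi$ infer $\Box\varphi$.}
\end{array}
\]
The logic $\KF$ has in addition
\[
\begin{array}{ll@{\qquad}ll}
(4_\Box)&\Box\varphi\to\Box\Box\varphi&(4_\Diamond)&\Diamond\Diamond\varphi\to\Diamond\varphi\\
(5_\Box)&\Diamond\Box\varphi\to\Box\varphi&(5_\Diamond)&\Diamond\varphi\to\Box\Diamond\varphi,
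\end{array}
\]
and $\KD$ is $\KF$ with the axiom $(D)$: $\Diamond\top$.

\begin{remark}
The axiom $F_\Diamond$ belongs to the system of \cite{CR}. The list displayed in \cite{BEGR} shows instead $\Box\top$, which follows from $Nec$, but the proofs there do use $F_\Diamond$. It cannot be left out. Giving the value $1$ to every formula that begins with $\Box$ or $\Diamond$ satisfies everything derivable without $F_\Diamond$, and refutes the valid formula $\neg\Diamond\bot$.
\end{remark}

\section{More about $\KF$ and $\KD$}

For a set $Y$ of atoms, $\mathcal L(Y)$ is the set of formulas generated from $Y$ by $\wedge,\vee,\to,\bot$. Put $X=\{\Box\theta,\Diamond\theta:\theta\in\Lm\}$. Treating the members of $X$ as atoms, we have $\Lm=\mathcal L(Var\cup X)$. A {\em valuation} is an arbitrary map $Var\cup X\to[0,1]$, extended to $\Lm$ by the G\"odel truth functions. We write $\vdash_G$ for derivability in $G$ over this countable set of atoms. The following facts about $G$ are standard; see \cite[Section~4.2]{Hajek}.

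\begin{proposition}\label{prop:G}
Let $\Gamma\cup\{\varphi,\psi\}\subseteq\mathcal L(Var\cup X)$.
\begin{itemize}
\item[i)] $\Gamma\vdash_G\varphi$ iff every valuation that gives $1$ to all of $\Gamma$ gives $1$ to $\varphi$.
\item[ii)] $\Gamma\cup\{\varphi\}\vdash_G\psi$ iff $\Gamma\vdash_G\varphi\to\psi$.
\end{itemize}
\end{proposition}

Write $\varphi\preceq\psi$ when $\varphi\to\psi$ is a theorem of $\KF$. By $Nec$, $K_\Box$ and $P$, both modalities are monotone for $\preceq$, and $\Box\varphi\wedge\Box\psi\preceq\Box(\varphi\wedge\psi)$ as usual. Moreover $\Box\varphi\preceq\Box((\varphi\to\psi)\to\psi)\preceq(\Diamond(\varphi\to\psi)\to\Diamond\psi)$, which yields Fischer Servi's law
\begin{equation}\tag{$FS1$}
\Diamond(\varphi\to\psi)\preceq(\Box\varphi\to\Diamond\psi).
\end{equation}
For a finite non-empty set $F$ of formulas, define
\[
\sigma_F=\bigwedge_{\theta\in F}\bigl((\Box\theta\to\theta)\wedge(\theta\to\Diamond\theta)\bigr).
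\]

\begin{lemma}\label{lem:modal}
The formula $\Box\sigma_F$ is a theorem of $\KF$. Furthermore, $\beta\preceq\Box\beta$ and $\Diamond\beta\preceq\beta$ for every $\beta\in\mathcal L(X)$.
\end{lemma}

\begin{proof}
Applying $FS2$ to $5_\Box$ and to $5_\Diamond$ gives $\Box(\Box\theta\to\theta)$ and $\Box(\theta\to\Diamond\theta)$, and hence $\Box\sigma_F$.

The second statement goes by induction on $\beta$. For $\beta\in X$ it consists of the axioms $4$ and $5$, and for $\bot$ it follows from $F_\Diamond$. If it holds for $\beta$ and $\gamma$, then
\[
\begin{array}{l@{\qquad}l}
\beta\wedge\gamma\preceq\Box\beta\wedge\Box\gamma\preceq\Box(\beta\wedge\gamma),&
\Diamond(\beta\wedge\gamma)\preceq\Diamond\beta\wedge\Diamond\gamma\preceq\beta\wedge\gamma,\\
\beta\vee\gamma\preceq\Box\beta\vee\Box\gamma\preceq\Box(\beta\vee\gamma),&
\Diamond(\beta\vee\gamma)\preceq\Diamond\beta\vee\Diamond\gamma\preceq\beta\vee\gamma,
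\end{array}
\]
where the last chain uses $K_\Diamond$. By $FS2$ and $FS1$ respectively, we also have
\begin{gather*}
(\beta\to\gamma)\preceq(\Diamond\beta\to\Box\gamma)\preceq\Box(\beta\to\gamma),\\
\Diamond(\beta\to\gamma)\preceq(\Box\beta\to\Diamond\gamma)\preceq(\beta\to\gamma).
\end{gather*}
This completes the induction. \qed
\end{proof}

\section{Possibilistic semantics and completeness}

\begin{definition}
A {\em possibilistic model} $\langle W,\pi,e\rangle$ is a G\"odel Kripke model whose relation has the form $R(w,w')=\pi(w')$ for a map $\pi:W\to[0,1]$. It is {\em normalized} if $\sup_{w\in W}\pi(w)=1$. The class of normalized possibilistic models is denoted by $\PG$.
\end{definition}

Let $v$ be a valuation, and let $F$ be a finite set of formulas that contains $\top$ and is closed under subformulas in $\Lm$. We define a possibilistic model $M^v_F=\langle W^v,\pi,e\rangle$ by:
\begin{itemize}
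\item[$\bullet$] $W^v$ is the set of {\em all} valuations that agree with $v$ on $X$;
\item[$\bullet$] $\pi(w)=w(\sigma_F)$;
\item[$\bullet$] $e(w,p)=w(p)$ for $p\in Var$.
\end{itemize}
Thus $v\in W^v$, and $W^v$ is just a copy of $[0,1]^{Var}$. The next lemma controls infima and suprema over this set. It involves no modal axiom.

\begin{lemma}[Interpolation]\label{lem:int}
Let $v$ be a valuation and $\chi$ a formula. Put $m=\inf_{w\in W^v}w(\chi)$ and $s=\sup_{w\in W^v}w(\chi)$. There are $\beta,\gamma\in\mathcal L(X)$ such that
\[
\vdash_G\beta\to\chi,\qquad \vdash_G\chi\to\gamma,\qquad m\le v(\beta),\qquad v(\gamma)\le s.
\]
\end{lemma}

\begin{proof}
Let $\lambda,\mu$ range over the finite set consisting of $\bot$, $\top$ and the atoms of $\chi$ that lie in $X$. We record how $v$ orders this set in the formula
\[
\delta=\bigwedge_{v(\lambda)\le v(\mu)}(\lambda\to\mu)\ \wedge\bigwedge_{v(\lambda)>v(\mu)}\bigl((\lambda\to\mu)\to\mu\bigr),
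\]
and we take
\[
\beta=\delta\wedge\bigwedge_{v(\lambda)\ge m}\lambda,\qquad\qquad
\gamma=\delta\to\bigvee_{v(\lambda)\le s}\lambda.
\]
Since $v(\delta)=1$, we have $m\le v(\beta)$ and $v(\gamma)\le s$.

For the two implications, consider any valuation $u$ with $u(\delta)=1$. Then
\begin{align}
v(\lambda)\le v(\mu)&\quad\mbox{implies}\quad u(\lambda)\le u(\mu),\label{eq:weak}\\
v(\lambda)>v(\mu)&\quad\mbox{implies}\quad u(\lambda)>u(\mu)\ \mbox{ or }\ u(\mu)=1.\label{eq:strict}
\end{align}
Put $a=\max\{v(\lambda):u(\lambda)<1\}$ and $b=\min\{v(\lambda):u(\lambda)=1\}$. These exist because of $\bot$ and $\top$, and $a<b$ by (\ref{eq:weak}).

\medskip\noindent
{\bf Claim.} {\em For each $r\in(a,b]$ there is $w\in W^v$ such that $w(\chi)\ge r$ iff $u(\chi)=1$.}

\medskip\noindent
Consider the finitely many points $(u(\lambda),\min(v(\lambda),r))$. Those with $u(\lambda)=1$ all equal $(1,r)$. The others have the form $(u(\lambda),v(\lambda))$, lie in $[0,1)\times[0,r)$, and include $(0,0)$. By (\ref{eq:weak}) and (\ref{eq:strict}), the two coordinates order these points in the same way. Joining consecutive points by segments therefore gives an increasing bijection $h:[0,1]\to[0,r]$ with $h(u(\lambda))=\min(v(\lambda),r)$ for all $\lambda$.

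Let $w\in W^v$ be given by $w(p)=h(u(p))$ for $p\in Var$. Regard $[0,r]$ as a G\"odel chain with top element $r$, so that its implication sends $(x,y)$ to $r$ if $x\le y$ and to $y$ otherwise. Both $h$ and $x\mapsto\min(x,r)$ are homomorphisms from $[0,1]$ to this chain. The equation
\[
h(u(\xi))=\min(w(\xi),r)
\]
holds when $\xi$ is an atom of $\chi$, so it holds for $\xi=\chi$. The Claim follows.

\medskip
Suppose that $u(\beta)=1$ but $u(\chi)<1$. The Claim gives $m<r$ for every $r\in(a,b]$, so $m\le a$. But $a=v(\lambda)$ for some $\lambda$ with $u(\lambda)<1$, and this $\lambda$ is then a conjunct of $\beta$, a contradiction. Hence $\vdash_G\beta\to\chi$ by Proposition~\ref{prop:G}.

Suppose that $u(\chi)=u(\delta)=1$. The Claim with $r=b$ gives $b\le s$. Now $b=v(\lambda)$ for some $\lambda$ with $u(\lambda)=1$, and this $\lambda$ is then a member of the disjunction in $\gamma$. So $\chi$ and $\delta$ together entail that disjunction, and $\vdash_G\chi\to\gamma$ by Proposition~\ref{prop:G}. \qed
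\end{proof}

\begin{lemma}[Truth-lemma]\label{lem:truth}
Suppose that $v$ gives $1$ to all theorems of $\KF$. Then in $M^v_F$ we have $e(w,\theta)=w(\theta)$ for all $\theta\in F$ and $w\in W^v$. Moreover, $\sup_{w\in W^v}\pi(w)=v(\Diamond\top)$.
\end{lemma}

\begin{proof}
Write $\sigma$ for $\sigma_F$. We first show that, for every $\theta\in F$,
\begin{equation}\label{eq:main}
\inf_{w\in W^v}w(\sigma\to\theta)=v(\Box\theta),\qquad
\sup_{w\in W^v}w(\sigma\wedge\theta)=v(\Diamond\theta).
\end{equation}
As $\Box\theta\to\theta$ and $\theta\to\Diamond\theta$ are conjuncts of $\sigma$, each $w\in W^v$ satisfies
\[
v(\Box\theta)=w(\Box\theta)\le w(\sigma\to\theta),\qquad
w(\sigma\wedge\theta)\le w(\Diamond\theta)=v(\Diamond\theta).
\]
For the opposite inequalities, use Lemma~\ref{lem:int} to choose $\beta$ for the formula $\sigma\to\theta$, and $\gamma$ for the formula $\sigma\wedge\theta$. Then $\sigma\preceq(\beta\to\theta)$ and $\sigma\preceq(\theta\to\gamma)$. Since $\Box\sigma$ is a theorem, so are $\Box(\beta\to\theta)$ and $\Box(\theta\to\gamma)$. Now $K_\Box$, $P$ and Lemma~\ref{lem:modal} give
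\[
\beta\preceq\Box\beta\preceq\Box\theta,\qquad \Diamond\theta\preceq\Diamond\gamma\preceq\gamma.
\]
Because $v$ satisfies the theorems, it follows that
\[
\inf_{w\in W^v}w(\sigma\to\theta)\le v(\beta)\le v(\Box\theta),\qquad
v(\Diamond\theta)\le v(\gamma)\le\sup_{w\in W^v}w(\sigma\wedge\theta).
\]
This proves (\ref{eq:main}).

We obtain $e(w,\theta)=w(\theta)$ by induction on $\theta\in F$. Variables and propositional connectives are immediate. If $\Box\theta\in F$, the induction hypothesis and (\ref{eq:main}) yield
\[
e(w,\Box\theta)=\inf_{w'\in W^v}\bigl(w'(\sigma)\Rightarrow w'(\theta)\bigr)=v(\Box\theta)=w(\Box\theta).
\]
If $\Diamond\theta\in F$, they yield
\[
e(w,\Diamond\theta)=\sup_{w'\in W^v}\min\bigl(w'(\sigma),w'(\theta)\bigr)=v(\Diamond\theta)=w(\Diamond\theta).
\]
The last assertion is the second equation of (\ref{eq:main}) for $\theta=\top$. \qed
\end{proof}

\begin{theorem}[Finite strong completeness]\label{thm:main}
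Let $T\cup\{\varphi\}\subseteq\Lm$ be finite. If $T\models_{\PG}\varphi$, then $T\vdash_{\KD}\varphi$. The same implication holds with $\KF$ in place of $\KD$ and the class of all possibilistic models in place of $\PG$.
\end{theorem}

\begin{proof}
Let $L$ be either logic, and suppose $T\nvdash_L\varphi$. Then $\varphi$ cannot be derived in $G$ from $T$ and the theorems of $L$. By Proposition~\ref{prop:G}, some valuation $v$ gives $1$ to all these formulas and has $v(\varphi)<1$. Let $F$ be the set of subformulas of the members of $T\cup\{\varphi,\top\}$. By Lemma~\ref{lem:truth}, at the world $v$ of $M^v_F$ every member of $T$ has value $1$, and $\varphi$ does not. If $L=\KD$, then $\sup_w\pi(w)=v(\Diamond\top)=1$, so the model is normalized. \qed
\end{proof}

The agreement of the two semantics, which was the question raised in \cite{BEGR}, follows at once.

\begin{corollary}
For finite $T$, the conditions $T\vdash_{\KD}\varphi$, \ $T\models_{\mathcal{KD}45(G)}\varphi$ \ and \ $T\models_{\PG}\varphi$ are equivalent.
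\end{corollary}

\begin{proof}
The first implies the second by soundness (see the appendix). The second implies the third because $\PG\subseteq\mathcal{KD}45(G)$. The third implies the first by Theorem~\ref{thm:main}. \qed
\end{proof}

\section{Conclusions}

The completeness of $\KD$ and $\KF$ for finite theories splits into two independent parts. The modal part, Lemma~\ref{lem:modal}, is a direct calculation from the axioms. The part concerning the order of $[0,1]$, Lemma~\ref{lem:int}, is propositional and needs one piecewise linear map. Relational completeness for finite theories comes out as a consequence and is never assumed.

The countermodel also has the shape that possibility theory starts from. Its worlds are all the G\"odel interpretations of the variables, and its distribution is defined by one formula with finitely many real parameters. Finiteness of $T$ is used only to form that formula. We have not treated infinite theories.

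\section*{Appendix}

\noindent{\bf Soundness.} This is used only in the corollary. The axioms $K_\Box$, $K_\Diamond$, $F_\Diamond$ and $FS2$ hold in every G\"odel Kripke model \cite[Proposition~1.1]{CR}. So does $P$, as one sees by taking the supremum over $w'$ in
\[
\min\bigl(e(w,\Box(\varphi\to\psi)),R(w,w'),e(w',\varphi)\bigr)\le\min\bigl(R(w,w'),e(w',\psi)\bigr).
\]
Modus ponens preserves truth at a world, $Nec$ preserves validity in a model, and $D$ expresses seriality.

Now let $R$ be transitive and euclidean, fix $w,w'$, and put $r=R(w,w')$. Then $\min(R(w,x),r)=\min(R(w',x),r)$ for every world $x$. Truncation at $r$ is a homomorphism onto $[0,r]$ that preserves non-empty infima and suprema. Hence $\min(e(w,\lambda),r)=\min(e(w',\lambda),r)$ for every $\lambda\in X$, and so
\[
\min\bigl(R(w,w'),e(w',\lambda)\bigr)\le e(w,\lambda)\le\bigl(R(w,w')\Rightarrow e(w',\lambda)\bigr).
\]
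Since $w'$ was arbitrary, $\Diamond\lambda\to\lambda$ and $\lambda\to\Box\lambda$ are valid for all $\lambda\in X$. These are exactly the axioms $4_\Box$, $4_\Diamond$, $5_\Box$ and $5_\Diamond$.

\end{document}
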